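\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Zipf}{\mathsf{Zipf}}

\begin{document}

\title{Limits of Quantum Learning under Zipf's Law\\ via Elementary Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much quantum data helps a learner depends on how the data is distributed.
Angrisani, Coyle and Kashefi showed that learning an arbitrary Boolean function
on $N=2^n$ points under Zipf's distribution, to an error of order $1/n$, takes
$\Omega(N/n)$ quantum examples. Their proof relies on Holevo's theorem and a
Fano-type inequality. We prove their theorem, for its whole range of parameters,
from two facts: a density matrix is at most the identity, and probabilities sum
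to one. The same computation sharpens their bounds for linear functions and for
delegated computation. We also give a second short argument, which flips one
label and applies the Cauchy--Schwarz inequality. It raises the lower bound to
$\Omega(nN)$, which classical learners match up to a constant factor.
\end{abstract}

\section*{Introduction}

In \emph{probably approximately correct} (PAC) learning~\cite{valiant}, a learner
sees labelled examples of an unknown function and must, with probability
$1-\delta$, produce a hypothesis of error at most $\epsilon$. Bshouty and
Jackson~\cite{bj} let the examples arrive in superposition. For learners that
must handle every distribution, the value of such examples is well understood.
Servedio and Gortler~\cite{sg} used error-correcting codes to show that a class
of VC dimension $d$ on $n$-bit inputs requires $\Omega(d/n)$ of them.
Arunachalam and de Wolf~\cite{adw} obtained the optimal $\Omega(d/\epsilon)$
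from the pretty good measurement and Fourier analysis, and Bab Hadiashar, Nayak
and Sinha~\cite{hns} rederived it from the spectrum of the average input state.

These statements do not cover a learner designed for one fixed distribution.
Angrisani, Coyle and Kashefi~\cite{ack} studied Zipf's distribution, a standard
model of long-tailed data, and treated learning as lossy compression of a truth
table. Their main theorem~\cite[Theorem~I.4]{ack} is proved with four tools:
Holevo's theorem~\cite{holevo}, a subadditivity lemma~\cite{jz}, a Fano-type
inequality adapted from~\cite{adw}, and an estimate for the size of a Hamming
ball. Applying Holevo's theorem to all the examples at once removes the second
tool, but leaves the other three. We know of no other proof in the literature.

\subsection{Our contribution}

First, we prove the main theorem of~\cite{ack} without invoking any of these
tools. The whole proof consists of Lemma~\ref{lem:nayak}, which is one chain of
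inequalities, and the substitution made in Theorem~\ref{thm:main}. No entropy of
a state or of a random variable appears. The ingredients are not ours. Bounding
a success probability directly by the dimension, in place of the inequalities of
Holevo and Fano, is due to Nayak~\cite[Theorem~2.4]{nayak}, who treated exact
decoding, and the trace form of his argument is standard. Our weight function is
Chernoff's exponential tilt~\cite{chernoff}, and for classical messages the
lemma is a familiar converse in lossy compression (see~\cite{kv}). What we
observe is that putting this weight inside Nayak's sum gives the entire theorem,
with a better dependence on $\delta$, and also the other two lower bounds
of~\cite{ack}.

Second, we give an independent argument that uses neither the dimension nor any
counting (Lemma~\ref{lem:flip}). It moves the factor $n$ in the main theorem
from the denominator to the numerator (Theorem~\ref{thm:tight}). This reduces
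the $O(n^3)$ gap between classical and quantum learners left in~\cite{ack} to a
constant. Comparing neighbouring vertices of a cube is Assouad's
method~\cite{assouad}, and a hypercube-testing argument was recently applied to
quantum learning of threshold functions in~\cite{knw}. We bound a second moment
rather than a mean, so that small success probabilities are covered too. The
computation is a discrete analogue of the proof of the van Trees inequality
(see~\cite{gs}).

\section{Preliminaries}

\noindent\textbf{Quantum source coding.}
Alice draws $X$ uniformly from $\{0,1\}^L$ and sends Bob a state $\rho_X$. Bob
outputs a guess $Z\in\{0,1\}^L$. His whole procedure, including ancillas and
randomness, is described by positive semidefinite operators $E_z$ on the message
space with $\sum_z E_z=\mathbb{I}$, so that
\[
  \Pr[X=x,\,Z=z]=2^{-L}\tr(E_z\rho_x).
\]
Since $\rho_x\preceq\mathbb{I}$, we have $\tr(E_z\rho_x)\le\tr E_z$.

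\smallskip
\noindent\textbf{Lossy decoding.}
Bob succeeds if $d_H(X,Z)\le\beta L$, where $d_H$ is the Hamming distance. We
write $\log$ for the binary logarithm and
$H(p):=-p\log p-(1-p)\log(1-p)$, with the conventions $0\log0=0$ and $0^0=1$.

\section*{Results}

We begin with the only lemma that the main theorem needs. It improves the
coefficient $1-\beta-H(\beta)$ of \cite[Lemma~I.2]{ack} to $1-H(\beta)$.

\begin{lemma}[Sharper PAC Nayak bound]\label{lem:nayak}
If Alice sends $q$ qubits, then for every $\beta\in[0,1/2]$,
\[
  \Pr[d_H(X,Z)\le\beta L]\le 2^{\,q-(1-H(\beta))L}.
\]
\end{lemma}

\begin{proof}
Let $w(x,z):=\beta^{d_H(x,z)}(1-\beta)^{L-d_H(x,z)}$. This is the probability of
obtaining $x$ when each bit of $z$ is flipped independently with probability
$\beta$, so $\sum_x w(x,z)=1$. As $\beta\le1-\beta$, the condition
$d_H(x,z)\le\beta L$ implies
$w(x,z)\ge\beta^{\beta L}(1-\beta)^{(1-\beta)L}=2^{-H(\beta)L}$. Hence
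\begin{align*}
  &2^{-H(\beta)L}\Pr[d_H(X,Z)\le\beta L]\\
  &\qquad\le 2^{-L}\sum_{z}\sum_{x}w(x,z)\tr(E_z\rho_x)\\
  &\qquad\le 2^{-L}\sum_z\tr E_z=2^{q-L}.\qedhere
\end{align*}
\end{proof}

The next lemma is used only to go beyond the main theorem. It ignores the size
of the message, and asks how far the message moves when one bit of $X$ changes.
We write $e_k$ for the string with a single $1$, in position $k$.

\begin{lemma}[Learning a string from nearby states]\label{lem:flip}
Suppose that Alice sends pure states, given by unit vectors $\Psi_x$ with
$\|\Psi_x-\Psi_{x\oplus e_k}\|\le b_k$ for all $x$ and $k$. Let
$B:=\sum_{k=1}^L b_k$. Then
\[
  \E\big[(L-2d_H(X,Z))^2\big]\le 2L+B^2 .
\]
\end{lemma}

\begin{proof}
Unmarked sums run over all pairs $(x,z)$. Put
\[
  a(x,z):=2^{-L/2}\|E_z^{1/2}\Psi_x\|,\quad a_k(x,z):=a(x\oplus e_k,z).
\]
Then $a^2$ is the distribution of $(X,Z)$, and $\sum a^2=\sum a_k^2=1$. By the
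triangle inequality and $\sum_zE_z=\mathbb{I}$,
\[
  \sum(a-a_k)^2\le 2^{-L}\sum\|E_z^{1/2}(\Psi_x-\Psi_{x\oplus e_k})\|^2\le b_k^2 .
\]
Let $s_k:=(-1)^{x_k+z_k}$ and $S:=\sum_k s_k=L-2d_H(x,z)$, and set
$\sigma:=\sqrt{\E[S^2]}$. Flipping $x_k$ preserves $aa_k$ and changes the sign
of $s_kS-1=s_k\sum_{j\ne k}s_j$. Thus $\sum s_kS\,aa_k=\sum aa_k$, and
Cauchy--Schwarz, applied to each sum, gives
\[
  \E[s_kS]=\sum aa_k+\sum s_kS\,a\,(a-a_k)\le 1+\sigma b_k .
\]
Summing over $k$, we get $\sigma^2\le L+\sigma B\le L+(\sigma^2+B^2)/2$, which
rearranges to the claim.
\end{proof}

\subsection{Learning with quantum data under Zipf's law}

Let $n\ge1$ and $N=2^n$, and identify $\{0,1\}^n$ with $\{1,\dots,N\}$. Through
truth tables, the class $\mathcal{F}_n$ of all Boolean functions on this domain
is $\{0,1\}^N$. A \emph{quantum example} of $f$ under a distribution $D$ is the
$(n+1)$-qubit state
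\[
  \ket{\psi_f}:=\sum_{k=1}^N\sqrt{D(k)}\,\ket{k}\ket{f(k)}.
\]
An $(\epsilon,\delta,D)$-PAC quantum learner for $\mathcal{F}_n$ receives copies
of $\ket{\psi_f}$ and, for every $f$, outputs with probability at least
$1-\delta$ a hypothesis $h\in\mathcal{F}_n$ satisfying
\[
  \ell(f,h):=\Pr_{k\sim D}[f(k)\ne h(k)]\le\epsilon .
\]
Its sample complexity $m$ is the largest number of copies it uses. We may hand it
all $m$ copies at the start. For a uniformly random $f$, the learner then plays
the part of Bob, with $L=N$, $X=f$ and $Z=h$.

Zipf's distribution is
\[
  \Zipf(k):=\frac{1}{kH_N},\qquad H_N:=\sum_{j=1}^N\frac1j .
\]
Since $\ln N\le H_N\le1+\ln N$, we have $n/2\le H_N\le n+1$. We can now prove the
main theorem of~\cite{ack}.

\begin{theorem}[{\cite[Theorem~I.4]{ack}}]\label{thm:main}
Let $\beta\in[0,1/2]$, $\epsilon\in[0,\frac{\beta}{n+1})$ and $\delta\in[0,1]$,
and put
\[
  G:=(1-\delta)(1-H(\beta))N-H(\delta).
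\]
The sample complexity of any $(\epsilon,\delta,\Zipf)$-PAC quantum learner for
$\mathcal{F}_n$ satisfies $m\ge G/(n+1)$. In particular, $m=\Omega(G/n)$.
\end{theorem}

\begin{proof}
If $\delta=1$ then $G=0$, so assume $\delta<1$. Every point has probability at
least $1/(N(n+1))$, and therefore
\begin{equation}\label{eq:hamming}
  \ell(f,h)\le\epsilon\quad\Longrightarrow\quad d_H(f,h)\le\beta N .
\end{equation}
Lemma~\ref{lem:nayak} with $q=(n+1)m$ now gives
\begin{equation}\label{eq:strong}
  (n+1)m\ge(1-H(\beta))N+\log(1-\delta).
\end{equation}
Multiply by $1-\delta$. The left side does not increase, and the right side
becomes at least $G$, because $(1-\delta)\log(1-\delta)\ge-H(\delta)$.
\end{proof}

The last step only serves to recover the form stated in~\cite{ack}.
Inequality~\eqref{eq:strong} says more: for fixed $\beta<1/2$, a learner needs
$\Omega(N/n)$ examples even to succeed with probability $2^{-o(N)}$.

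Replacing Lemma~\ref{lem:nayak} by Lemma~\ref{lem:flip} gives the correct order
of growth.

\begin{theorem}\label{thm:tight}
Under the hypotheses of Theorem~\ref{thm:main},
\[
  m\ge\frac{H_N}{8}\Big((1-\delta)(1-2\beta)^2N-2\Big).
\]
\end{theorem}

\begin{proof}
Let $\Psi_f:=\ket{\psi_f}^{\otimes m}$. Since
$\langle\psi_f|\psi_{f\oplus e_k}\rangle=1-D(k)$,
\begin{equation}\label{eq:overlap}
  \|\Psi_f-\Psi_{f\oplus e_k}\|^2=2-2(1-D(k))^m\le2mD(k).
\end{equation}
For $D=\Zipf$, Lemma~\ref{lem:flip} thus applies with
\[
  B^2=\frac{2m}{H_N}\Big(\sum_{k=1}^N\frac1{\sqrt k}\Big)^2\le\frac{8mN}{H_N}.
\]
By~\eqref{eq:hamming}, we have $N-2d_H(f,h)\ge(1-2\beta)N\ge0$ with probability
at least $1-\delta$. Hence
\[
  (1-\delta)(1-2\beta)^2N^2\le2N+\frac{8mN}{H_N},
\]
and it remains to solve for $m$.
\end{proof}

To compare the two theorems, note that $(1-2\beta)^2\ge1-H(\beta)$ (see the
Appendix). Theorem~\ref{thm:tight} therefore gives $m\ge nG/32$ whenever
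$G\ge4$, an improvement by a factor of order $n^2$.

A matching classical learner comes from Occam's razor~\cite{behw}. It outputs any
hypothesis consistent with its sample. Each of the at most $2^N$ hypotheses of
error above $\epsilon$ is consistent with $m$ examples with probability at most
$e^{-\epsilon m}$. So, for $\epsilon,\delta>0$,
\[
  m=\big\lceil(N\ln2+\ln(1/\delta))/\epsilon\big\rceil
\]
classical examples suffice, and a quantum learner can obtain them by measuring.

Now fix $0<c<1/2$ and $0<\delta<1$, and let $\epsilon=c/(n+1)$. Taking any fixed
$\beta\in(c,1/2)$ in Theorem~\ref{thm:tight}, we find that the classical and
quantum sample complexities of $\mathcal{F}_n$ under Zipf's distribution are both
$\Theta(nN)$.

\subsection{Learning linear functions with quantum data}

The second problem considered in~\cite{ack} is to recover, approximately, the
coefficients of a linear function $c_x(y)=x\cdot y\bmod2$ from an arbitrary
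quantum encoding.

\begin{theorem}\label{thm:linear}
Let $\beta\in[0,1/2)$ and $\delta\in[0,1)$. Suppose that each $c_x$, for
$x\in\{0,1\}^n$, is encoded in $q$ qubits, from which a decoder finds $Z$ with
$d_H(x,Z)\le\beta n$ with probability at least $1-\delta$. Then
\[
  q\ge(1-H(\beta))\,n-\log\frac1{1-\delta}.
\]
\end{theorem}

\begin{proof}
Draw $x$ uniformly, apply Lemma~\ref{lem:nayak} with $L=n$, and take logarithms.
\end{proof}

The coefficient in \cite[Theorem~I.7]{ack} is $1-\beta-H(\beta)$, which is
already negative at $\beta=1/4$. Theorem~\ref{thm:linear} yields the conclusion
$q=\Omega(n)$ stated there for all fixed $\beta<1/2$ and $\delta<1$.

\subsection{Classically driven delegated quantum computation}

The last application in~\cite{ack} concerns the protocol of Mantri et
al.~\cite{mantri}. We use the same abstraction: the client's computation is a
uniformly random string $C$ of $T$ bits, and the server must guess it from a
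message of at most $0.591T$ bits.

\begin{theorem}\label{thm:flow}
For $\epsilon\in[0,1/2]$, the server's guess $C'$ satisfies
\[
  \Pr[d_H(C,C')\le\epsilon T]\le2^{(H(\epsilon)-0.409)T}.
\]
For $\epsilon\le0.08$, this is at most $2^{-0.006T}$.
\end{theorem}

\begin{proof}
Classical bits are a special case of qubits, so Lemma~\ref{lem:nayak} applies
with $L=T$ and $q\le0.591T$. Moreover, $H(0.08)<0.403$.
\end{proof}

In \cite[Theorem~I.8]{ack}, where $0.409$ is rounded to $0.41$, exponential decay
is stated for $\epsilon<0.06$, and success with certainty is excluded for
$\epsilon\le0.08$. Theorem~\ref{thm:flow} contains both conclusions.

\appendix

Neither of the following remarks is used in the proofs of
Theorems~\ref{thm:main}--\ref{thm:flow}.

\smallskip
\noindent\textbf{Comparing the coefficients.}
For $t=1-2\beta\in[0,1]$, the Taylor expansion of $H$ at $1/2$ reads
\[
  1-H(\beta)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)\ln2}.
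\]
The coefficients are positive, and setting $t=1$ shows that they sum to $1$. This
gives the well-known bound $1-H(\beta)\le t^2$.

\smallskip
\noindent\textbf{The distribution-free bound.}
Lemma~\ref{lem:flip} also recovers the $\Omega(d/\epsilon)$ term
of~\cite{adw,hns} for large $d$, using the same hard distribution as those works.
Let a class shatter $d+1$ points, where $d\ge1$, and let $0<\epsilon\le1/4$. Give
one point probability $1-4\epsilon$ and label $0$. Give each of the other $d$
points probability $4\epsilon/d$ and an independent uniform label. The
computation in~\eqref{eq:overlap} lets us take $L=d$ and $B^2=8m\epsilon d$. A
hypothesis of error at most $\epsilon$ is wrong on at most $d/4$ of the random
labels, so $(1-\delta)d^2/4\le2d+8m\epsilon d$. That is,
\[
  m\ge\frac{(1-\delta)d-8}{32\,\epsilon}.
\]

\end{document}
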